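# A short converse for products of unmatched Gaussian broadcast channels with particular messages and a common message

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof that superposition coding with Gaussian signalling attains the capacity region of a product of two unmatched degraded Gaussian broadcast channels with three particular messages and a common message, as asserted by Gohary and Davidson. The proof applies to any finite number of receivers and of parallel scalar Gaussian subchannels, under either per-subchannel or total power constraints. The receivers are allowed to use the codebooks of particular messages while decoding the common one. The explicit formula for the region in arXiv:0911.0660 cannot be proved as printed, because we exhibit a rate vector in the capacity region that it excludes. Replacing three of its inequalities by a single one makes it exact.

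## I. Introduction

A broadcast (BC) channel has one transmitter and several receivers [1]. In the setting of this paper, each receiver requests a particular message of its own, and all of them request one common message. The problem is to find the capacity region, that is, the closure of the set of rates at which these messages can be delivered reliably.

A scalar Gaussian BC channel is degraded, and Bergmans [2] used the entropy power inequality to show that superposition coding (SPC) is optimal for it. A product of such channels is in general not degraded, because different components may rank the receivers differently. With particular messages only, its capacity region is nevertheless known [3], as is that of the multiple-antenna Gaussian BC channel [4].

With a common message, the product of two unmatched components with two receivers was solved by El Gamal [5]. Two-receiver results for more components and for multiple antennas appear in [6] and [7]. Certain three-receiver channels with nested message sets were solved in [8] and [9]. A formula for any number of receivers is stated without a converse in [10]; we return to it in Remark 2.

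The closest work is that of Gohary and Davidson [11], [12], on two oppositely ordered Gaussian components with three receivers. Their main theorem [11, Theorem 9] makes two assertions:

1. SPC with Gaussian signalling attains the capacity region.
2. That region is described by the inequalities in [11, Eq. (2)].

Their argument uses two relaxations of the region and compares Karush-Kuhn-Tucker (KKT) systems for the various orderings of the weights in a weighted sum-rate.

We prove the first assertion in full, for any finite number of receivers and subchannels and any degradation orders (Theorem 1). The second assertion is false as printed. We prove a corrected version (Theorem 2) and give a counterexample to the original (Theorem 3). Our comments concern the arXiv text [11]; we have not checked the formula in the journal version [12].

Our converse has three steps, and no case analysis or KKT conditions. First, we write all the messages and channel outputs in one list, which supplies a single family of auxiliary variables. Second, the chain rule and Fano's inequality give two bounds in terms of these variables. Third, the entropy power inequality turns the variables into a power partition.

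Several ingredients are borrowed. Auxiliary variables made of messages and outputs of the other component go back to [5]. Handing one receiver's outputs to another is a familiar device, e.g., [13]. Splitting mutual information along a fixed list is Edmonds' greedy construction for submodular functions [14]. The third step is Bergmans' [2]. The decoder is the indirect decoder of Nair and El Gamal [8], and the change of variables that gives convexity is essentially that of [11, Appendix VII]. What we add is the particular list, and the observation that the layer rates it defines meet the common-message constraints of all the receivers at once.

Section II sets up the model and Section III the achievable region. Sections IV and V contain the whole converse. Section VI gives the explicit region for the channel of [11]. The random coding argument and two elementary calculations are in the appendices.

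*Notation:* We write $\log$ for the base-2 logarithm, $h$ for differential entropy, $C(x)\triangleq\frac12\log(1+x)$ and $x^+\triangleq\max\{x,0\}$. On channel quantities, subscripts index subchannels and superscripts index degradation levels.

## II. System Model

There are $K$ receivers and $L$ subchannels. Subchannel $i$ has a real input $X_i$ and outputs $Y_i^1,\dots,Y_i^K$. Each member of the chain $X_i\to Y_i^1\to\dots\to Y_i^K$ is obtained from the previous one by adding independent white Gaussian noise. The total noise variance in $Y_i^\ell$ is $N_i^\ell$, where $0<N_i^1<\dots<N_i^K$, and the noises on different subchannels are independent.

On subchannel $i$, receiver $k$ observes the output at level $\ell(k,i)$. These levels are arbitrary and may coincide, except that some receiver is at level 1 on each subchannel. Physical degradation costs no generality, since the capacity region depends only on the marginal channels to the receivers. The channel of [11] is the case

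$$K=3,\qquad L=2,\qquad \ell(k,1)=k,\qquad \ell(k,2)=4-k. \tag{1}$$

Receivers 1, 2 and 3 are called $Y$, $Z$ and $W$ there.

The messages $M=(M_0,\dots,M_K)$ are independent and uniform, with rates $R=(R_0,\dots,R_K)$. Receiver $k$ must recover $(M_0,M_k)$ with vanishing average error probability. A code of length $n$ maps $M$ to inputs with $\mathsf E\|X_i\|^2\le nP_i$ for all $i$, for some $P=(P_1,\dots,P_L)\in\mathcal P$. The set $\mathcal P$ is either a single allocation or the set $\{P\ge0:\sum_iP_i\le\bar P\}$.

We call a pair $(i,\ell)$ a *layer*. For a set $D$ of layers, $Y_D$ denotes the corresponding outputs, and for any array $r$ we write $r(D)\triangleq\sum_{(i,\ell)\in D}r_i^\ell$. If $D=\{(i,\ell):\ell\ge\ell_i\}$, we write $\partial D\triangleq\{(i,\ell_i):1\le i\le L\}$. Let

$$D_k\triangleq\{(i,\ell):\ell\ge\ell(k,i)\}.$$

Thus receiver $k$ observes $Y_{\partial D_k}$, and $Y_{D_k}$ consists of these outputs and their degraded versions.

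A *power partition* is an array $q$ with $0=q_i^0\le q_i^1\le\dots\le q_i^K=P_i$ and $P\in\mathcal P$. It gives power $q_i^\ell-q_i^{\ell-1}$ to layer $(i,\ell)$. Define

$$c_i^\ell(q)\triangleq\frac12\log\frac{N_i^\ell+q_i^\ell}{N_i^\ell+q_i^{\ell-1}},\qquad
F_k(q)\triangleq\sum_{(i,\ell)\in\partial D_k}\frac12\log\frac{N_i^\ell+P_i}{N_i^\ell+q_i^{\ell-1}}. \tag{2}$$

## III. An Achievable Rate Region

Let $\mathcal R_{\rm SPC}$ be the set of $R\ge0$ for which there are a power partition $q$ and layer rates $r_i^\ell$ with the following two properties. First,

$$0\le r_i^\ell\le c_i^\ell(q)\qquad\text{for every layer }(i,\ell), \tag{3a}$$

$$R_0+r(D_k)\le F_k(q)\qquad\text{for every receiver }k. \tag{3b}$$

Second, each $r_i^\ell$ can be divided into non-negative shares among the receivers $k$ with $(i,\ell)\in D_k$, so that the shares of each receiver $k$ add up to at least $R_k$.

*Lemma 1:* Every point of $\mathcal R_{\rm SPC}$ is in the closure of the set of rates achieved by superposition coding with Gaussian signalling.

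*Proof:* See Appendix I. ∎

*Lemma 2:* The set $\mathcal R_{\rm SPC}$ is compact and convex. It contains every $R\ge0$ such that $w\cdot R\le\max_{R'\in\mathcal R_{\rm SPC}}w\cdot R'$ for all $w\ge0$.

*Proof:* All the variables are bounded and all the constraints are closed, which gives compactness.

For convexity, describe $q$ by $P$ and by $z_i^\ell=\log(N_i^\ell+q_i^\ell)$, $1\le\ell<K$. The logarithm of each numerator in (2) is linear in $z$ or concave in $P$. The logarithm of each denominator is constant if $\ell=1$. Otherwise it equals $\log(N_i^\ell-N_i^{\ell-1}+2^{z_i^{\ell-1}})$, which is convex. Hence $c_i^\ell$ and $F_k$ are concave in $(z,P)$. The conditions $q_i^{\ell-1}\le q_i^\ell$ follow from (3a), and the conditions on the shares are linear. So $\mathcal R_{\rm SPC}$ is a projection of a convex set.

The last claim follows from the separating hyperplane theorem. Non-negative weights suffice because $\mathcal R_{\rm SPC}$ is closed under setting coordinates to zero. ∎

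## IV. Information Theoretic Bounds

Fix a code of length $n$ with power allocation $P$. In this section and the next, inputs and outputs are blocks of length $n$. By Fano's inequality,

$$H(M_0,M_k\mid Y_{D_k})\le n\epsilon,\qquad k=1,\dots,K,$$

where $\epsilon\to0$ along any sequence of codes that achieves $R$.

### A. The auxiliary variables

Number the receivers in any order. Put $E_0=\emptyset$ and $E_k=D_1\cup\dots\cup D_k$. Write all the messages and outputs in the list

$$M_0,\ \ Y_{E_1},\ \ M_1,\ \ Y_{E_2\setminus E_1},\ \ M_2,\ \ \dots,\ \ Y_{E_K\setminus E_{K-1}},\ \ M_K, \tag{4}$$

arranging each group of outputs by decreasing level, with ties broken arbitrarily. The outputs of subchannel $i$ then appear in the order $Y_i^K,\dots,Y_i^1$. For example, for the channel and numbering in (1), the list is

$$M_0,\ Y_1^3,\ Y_2^3,\ Y_1^2,\ Y_1^1,\ M_1,\ Y_2^2,\ M_2,\ Y_2^1,\ M_3.$$

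Let $U_i^0$ consist of all the entries of (4) other than the outputs of subchannel $i$. For $\ell\ge1$, let $U_i^\ell$ consist of the entries of $U_i^0$ that precede $Y_i^\ell$. Then $U_i^K\subseteq\dots\subseteq U_i^1\subseteq U_i^0$.

Write $Y_i^{>\ell}=(Y_i^{\ell+1},\dots,Y_i^K)$. For any $U\subseteq U_i^0$, the chain $(M,U)\to X_i\to Y_i^\ell\to Y_i^{>\ell}$ is Markov. Since $X_i$ is a function of $M$,

$$I(M;Y_i^\ell\mid U)=h(Y_i^\ell\mid U)-\tfrac n2\log(2\pi eN_i^\ell), \tag{5a}$$

$$I(M;Y_i^\ell\mid U,Y_i^{>\ell})=h(Y_i^\ell\mid U,Y_i^{>\ell})-h(Y_i^\ell\mid X_i,Y_i^{>\ell}). \tag{5b}$$

In particular, *neither quantity increases when $U$ is enlarged within $U_i^0$.* Define

$$a_i^\ell\triangleq\tfrac1nI(M;Y_i^\ell\mid U_i^\ell),\qquad
b_i^\ell\triangleq\tfrac1nI(M;Y_i^\ell\mid U_i^{\ell-1}),\qquad
r_i^\ell\triangleq a_i^\ell-b_i^\ell. \tag{6}$$

By (5a), $r_i^\ell\ge0$. Also $b_i^1=0$, because $U_i^0$ contains $M$.

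### B. Bounds on the common and particular rates

*Lemma 3:* For $k=1,\dots,K$,

$$(R_0-\epsilon)^++r(D_k)\le\sum_{(i,\ell)\in\partial D_k}\Big[C\big(P_i/N_i^\ell\big)-b_i^\ell\Big], \tag{7a}$$

$$R_1+\dots+R_k\le r(E_k)+k\epsilon. \tag{7b}$$

*Proof:* Let $n\Delta_i^\ell$ be the mutual information between $M$ and $Y_i^\ell$ given all the earlier entries of (4). Those entries are $U_i^\ell$ and $Y_i^{>\ell}$. By the chain rule and degradedness,

$$n\Delta_i^\ell=I(M;Y_i^\ell,Y_i^{>\ell}\mid U_i^\ell)-I(M;Y_i^{>\ell}\mid U_i^\ell)=n(a_i^\ell-b_i^{\ell+1}),$$

where $b_i^{K+1}\triangleq0$. Summing over layers gives

$$\Delta(D)=r(D)+b(\partial D)\qquad\text{for }D=D_k\text{ and for }D=E_k. \tag{8}$$

To prove (7a), expand $I(M;Y_{D_k}\mid M_0)$ by the chain rule in the order of (4). The term for $(i,\ell)$ has the form (5b) with $U\subseteq U_i^\ell$, so it is at least $n\Delta_i^\ell$. Fano's inequality and the Gaussian maximum entropy bound now give

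$$\begin{aligned}
n(R_0-\epsilon)^+&\le I(M_0;Y_{D_k})=I(M;Y_{\partial D_k})-I(M;Y_{D_k}\mid M_0)\\
&\le n\sum_{(i,\ell)\in\partial D_k}C(P_i/N_i^\ell)-n\Delta(D_k).
\end{aligned}$$

By (8), this is (7a).

To prove (7b), we expand $J\triangleq I(M;M_1,\dots,M_k,Y_{E_k}\mid M_0)$ in two ways. The variables $M_0,\dots,M_k,Y_{E_k}$ form an initial segment of (4), in which each $M_j$, $j\ge1$, comes after $Y_{D_j}$. Expanding in the order of (4) and using Fano's inequality,

$$J\le n\Delta(E_k)+kn\epsilon.$$

Taking the messages first instead,

$$J\ge n(R_1+\dots+R_k)+I(M;Y_{\partial E_k}\mid M_0,\dots,M_k).$$

Expand the last term over the subchannels. The term for $(i,\ell)\in\partial E_k$ has the form (5a), where $U$ consists of $M_0,\dots,M_k$ and some outputs in $Y_{E_k}$ from other subchannels. We have $U\subseteq U_i^{\ell-1}$, because either $\ell=1$ or $Y_i^{\ell-1}$ is listed after $M_k$. So this term is at least $nb_i^\ell$. Therefore

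$$R_1+\dots+R_k+b(\partial E_k)\le\Delta(E_k)+k\epsilon,$$

which by (8) is (7b). ∎

## V. The Capacity Region

We use the conditional entropy power inequality in the following standard form [2], [15, Ch. 2]. If $A$ is a random vector in $\mathbb R^n$ with finite second moment and finite $h(A\mid U)$, and $G\sim\mathcal N(0,\nu I_n)$ is independent of $(A,U)$, then

$$2^{\frac2nh(A+G\mid U)}\ge2^{\frac2nh(A\mid U)}+2\pi e\nu. \tag{9}$$

*Lemma 4:* There is a power partition $q$ for which the layer rates in (6) satisfy (3), with $(R_0-\epsilon)^+$ in place of $R_0$.

*Proof:* Put $q_i^K=P_i$, and define $q_i^0,\dots,q_i^{K-1}\ge0$ by

$$b_i^\ell=C(q_i^{\ell-1}/N_i^\ell),\qquad\ell=1,\dots,K. \tag{10}$$

Then $q_i^0=0$, and (7a) becomes (3b).

We claim that $a_i^\ell\le C(q_i^\ell/N_i^\ell)$. For $\ell=K$ this is the maximum entropy bound. For $\ell<K$, both $a_i^\ell$ and $b_i^{\ell+1}$ are conditioned on $U_i^\ell$. Applying (9) with $A=Y_i^\ell$, $A+G=Y_i^{\ell+1}$ and $U=U_i^\ell$, and using (5a), we get

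$$N_i^{\ell+1}+q_i^\ell=N_i^{\ell+1}2^{2b_i^{\ell+1}}\ge N_i^\ell2^{2a_i^\ell}+N_i^{\ell+1}-N_i^\ell,$$

which is the claim. Subtracting (10) gives $0\le r_i^\ell\le c_i^\ell(q)$. This is (3a), and it also shows that $q_i^{\ell-1}\le q_i^\ell$. ∎

The main result now follows.

*Theorem 1:* For every channel of Section II, and in particular for the channel (1), the capacity region is $\mathcal R_{\rm SPC}$. It is therefore the closure of the set of rates achieved by superposition coding with Gaussian signalling. This holds under both per-subchannel and total power constraints.

*Proof:*

- Achievability: This is Lemma 1.
- Converse: Let $R$ be achievable and let $w=(w_0,\dots,w_K)\ge0$. Number the receivers so that $w_1\ge\dots\ge w_K$, and apply Section IV to a code of rate $R$. Give each layer to the first receiver $k$ whose set $D_k$ contains it. By Lemma 4, the vector
$$R_0'=(R_0-\epsilon)^+,\qquad R_k'=r(E_k\setminus E_{k-1}),\quad k=1,\dots,K,$$
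belongs to $\mathcal R_{\rm SPC}$. Multiply (7b) by $w_k-w_{k+1}\ge0$, where $w_{K+1}=0$, and sum over $k$. Together with $R_0\le R_0'+\epsilon$, this gives
$$w\cdot R\le w\cdot R'+\epsilon\sum_{k=0}^Kw_k.$$
Letting $\epsilon\to0$, we see that $w\cdot R$ is at most the maximum of the weighted sum-rate over $\mathcal R_{\rm SPC}$. Since $w$ was arbitrary, Lemma 2 gives $R\in\mathcal R_{\rm SPC}$. As this set is closed, it contains the capacity region. ∎

## VI. The Channel with Two Components and Three Receivers

For the channel (1), the layer rates can be eliminated. Write $T\triangleq R_0+R_1+R_2+R_3$, and omit the argument $q$.

*Theorem 2:* The capacity region of the channel (1) is the set of $R\ge0$ such that, for some power partition $q$,

$$R_0+R_1\le F_1,\qquad R_0+R_1+R_2\le F_1+c_2^2,\qquad T\le F_1+c_2^2+c_2^1, \tag{11a}$$

$$\begin{gathered}R_0+R_2\le F_2,\qquad R_0+R_1+R_2\le F_2+c_1^1,\\ R_0+R_2+R_3\le F_2+c_2^1,\qquad T\le F_2+c_1^1+c_2^1,\end{gathered} \tag{11b}$$

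$$R_0+R_3\le F_3,\qquad R_0+R_2+R_3\le F_3+c_1^2,\qquad T\le F_3+c_1^2+c_1^1, \tag{11c}$$

$$2R_0+R_1+R_2+R_3\le F_1+F_3. \tag{11d}$$

*Proof:* See Appendix II. ∎

To compare this with [11], put $q_i^1=\theta_i^1P_i$ and $q_i^2=(\theta_i^1+\theta_i^2)P_i$. The right-hand sides in (11a) are then the functions $f_{01},f_{012},f_{0123}$ of that paper. Those in (11b) are $g_{02},g_{012},g_{023},g_{0123}$, and those in (11c) are $h_{03},h_{023},h_{0123}$. The region in [11, Eq. (2)] has the same ten inequalities, but in place of (11d) it has

$$\begin{gathered}R_0\le f_0\triangleq F_1-C(q_1^2/N_1^1),\qquad R_0\le g_0\triangleq F_2-c_1^2-c_2^2,\\ R_0\le h_0\triangleq F_3-C(q_2^2/N_2^1).\end{gathered} \tag{12}$$

Since $c_1^1+c_1^2\le C(q_1^2/N_1^1)$, the first bound in (12) and the last bound in (11c) together imply (11d). So the region of [11] is contained in the capacity region. The containment can be strict.

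*Theorem 3:* In the channel (1), let $(N_i^1,N_i^2,N_i^3)=(1,4,55)$ for $i=1,2$. The vector $R=(3,0,1,0)$, in bits, is in the capacity region for $P_1=P_2=63$. It is not in the closure of the region defined by (11a)–(11c) and (12), even if all allocations with $P_1+P_2\le126$ are allowed.

*Proof:* See Appendix III. ∎

*Remark 1:* The bound $R_0\le f_0$ makes receiver 1 treat the signal sent to receiver 2 on subchannel 1 as noise. But receiver 1 is the stronger of the two there, and decoding that signal costs it less than treating it as noise. Receiver 3 is in the same position on subchannel 2. The example uses both savings. It also satisfies the relaxed constraints [11, Eq. (18)]: take $q_1^1=q_2^1=0$, and let $(q_1^2,q_2^2)$ be $(0,4)$, $(0,0)$ and $(4,0)$ for the $f$, $g$ and $h$ bounds, respectively. Thus that relaxation is not tight. □

*Remark 2:* In the formula [10, Eq. (3)], all particular signals are treated as noise when the common message is decoded. For the channel (1) this gives $R_0\le\min\{f_0,h_0\}$ and $R_2\le c_1^2+c_2^2$. When $R_1=R_3=0$, these imply the four inequalities used in Appendix III. Hence that formula also excludes the vector in Theorem 3. □

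## VII. Conclusion

Gaussian superposition coding, with indirect decoding of the common message, attains the capacity region of parallel scalar Gaussian BC channels with one common message and one particular message per receiver. The converse needs one list of messages and outputs, the chain rule, and Bergmans' use of the entropy power inequality. For the three-receiver channel of Gohary and Davidson, this confirms the optimality of superposition coding and corrects the explicit description of the region.

## Appendix I
## Proof of Lemma 1

Take $R$, $q$ and $r$ as in the definition of $\mathcal R_{\rm SPC}$. Multiply all rates by a factor slightly less than one, so that every upper bound in (3) on a positive rate is strict. Indices of rate zero need no decoding. Then scale the powers down slightly, keeping these bounds strict.

*Encoding.* Split the particular messages according to the shares, so that layer $(i,\ell)$ carries an index $m_i^\ell$ of rate $r_i^\ell$. For each layer and each value of $(m_0,m_i^\ell)$, independently draw a codeword with i.i.d. $\mathcal N(0,q_i^\ell-q_i^{\ell-1})$ entries. On subchannel $i$, send the sum of the $K$ selected codewords. If this sum violates the original power constraint, send zero instead; this event has vanishing probability.

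*Decoding the common message.* Receiver $k$ considers every candidate value of $\big(m_0,(m_i^\ell)_{(i,\ell)\in D_k}\big)$. On each subchannel it adds up the candidate's codewords in the layers of $D_k$. It declares the unique $m_0$ for which the sums of some candidate are jointly typical with $Y_{\partial D_k}$.

For $(i,\ell)\in\partial D_k$, the true sum has variance $P_i-q_i^{\ell-1}$. Averaged over the codebooks, it is received in independent white Gaussian noise of variance $N_i^\ell+q_i^{\ell-1}$. The mutual information per symbol, totalled over the subchannels, is therefore $F_k(q)$. The true candidate is typical with probability tending to one. There are at most $2^{n(R_0+r(D_k))}$ candidates with a wrong $m_0$, and each is independent of the received signals. By (3b) and the usual union bound for joint typicality decoding [15, Ch. 3], the error probability vanishes.

*Decoding the particular message.* Knowing $m_0$, receiver $k$ decodes and subtracts the layers $\ell=K,K-1,\dots,\ell(k,i)$ of subchannel $i$ in turn. Layer $\ell$ has power $q_i^\ell-q_i^{\ell-1}$ and is received in Gaussian noise of variance

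$$N_i^{\ell(k,i)}+q_i^{\ell-1}\le N_i^\ell+q_i^{\ell-1}.$$

So (3a) suffices. The decoded layers contain all the shares of receiver $k$. ∎

## Appendix II
## Proof of Theorem 2

For the channel (1), the set $D_1$ contains all layers except $(2,1)$ and $(2,2)$. The set $D_2$ contains all except $(1,1)$ and $(2,1)$, and $D_3$ contains all except $(1,1)$ and $(1,2)$.

### A. Necessity

By Theorem 1 we may take $R\in\mathcal R_{\rm SPC}$. For a set $S$ of receivers, let $D_S=\bigcup_{j\in S}D_j$. The shares of these receivers lie in $D_S$. Hence, for every $k\in S$, (3) gives

$$R_0+\sum_{j\in S}R_j\le R_0+r(D_S)\le F_k+c(D_S\setminus D_k).$$

Taking $S$ to be a set of consecutive receivers gives (11a)–(11c). Since $D_1\cup D_3$ contains every layer, $R_1+R_2+R_3\le r(D_1)+r(D_3)$. Adding (3b) for $k=1$ and $k=3$ then gives (11d).

### B. Sufficiency

Suppose that (11) holds, and put

$$x=\min\{R_1,c_1^1\},\quad y=\min\{R_3,c_2^1\},\quad u=\max\{x,T-F_3\},\quad v=\max\{y,T-F_1\}.$$

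The groups (11a), (11b) and (11c) give, respectively,

$$v\le\min\{R_2+R_3,\ y+c_2^2\},\qquad T-F_2\le x+y,\qquad u\le\min\{R_1+R_2,\ x+c_1^2\}. \tag{13}$$

Use the layer rates $(r_1^1,r_1^2,r_1^3)=(x,u-x,0)$ and $(r_2^1,r_2^2,r_2^3)=(y,v-y,0)$. They satisfy (3a) by (13). Give layer $(1,1)$ to receiver 1 and layer $(2,1)$ to receiver 3. Share layer $(1,2)$ between receivers 1 and 2, and layer $(2,2)$ between receivers 3 and 2, so that the totals are

$$\tilde R_1=\min\{u,R_1\},\qquad\tilde R_2=(u-R_1)^++(v-R_3)^+,\qquad\tilde R_3=\min\{v,R_3\}.$$

Each term of $\tilde R_2$ is at most $R_2$, by (13). If both are positive, then $u=T-F_3$ and $v=T-F_1$, and their sum is at most $R_2$ by (11d). Thus $\tilde R_k\le R_k$ for $k=1,2,3$.

Append the remaining parts of the particular messages to the common message, whose rate becomes $\tilde R_0=T-u-v$. The three conditions (3b) now read

$$T-v\le F_1,\qquad T-x-y\le F_2,\qquad T-u\le F_3.$$

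They hold by the definitions of $u$ and $v$ and by (13). So $\tilde R\in\mathcal R_{\rm SPC}$, and the codes of Lemma 1 for $\tilde R$ show that $R$ is in the capacity region. ∎

## Appendix III
## Proof of Theorem 3

Take $P_i=63$, $q_i^1=0$ and $q_i^2=4$. Then

$$c_1^2=c_2^2=\tfrac12,\qquad F_1=F_3=\tfrac12\log64+\tfrac12\log\tfrac{118}{59}=\tfrac72,\qquad F_2=\log\tfrac{67}4>4.$$

Set $r_1^2=r_2^2=\frac12$, give both layers to receiver 2, and set the other layer rates to zero. Then (3) holds with $R_0=3$, so $(3,0,1,0)\in\mathcal R_{\rm SPC}$.

Now suppose that this vector satisfies (11a)–(11c) and (12) for some partition with $P_1+P_2\le126$. Write $s_i=q_i^2$. Since the logarithm is concave and increasing,

$$F_1+F_3=\sum_{i=1}^2\frac12\log\frac{(1+P_i)(55+P_i)}{55+s_i}\le7+\sum_{i=1}^2\frac12\log\frac{59}{55+s_i}. \tag{14}$$

Add the middle inequalities of (11a) and (11c), and use (14) and $c_i^2\le C(s_i/4)$. This gives

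$$8\le F_1+F_3+c_1^2+c_2^2\le8+\sum_{i=1}^2\frac12\log\frac{59(4+s_i)}{8(55+s_i)}.$$

The $i$-th summand is negative when $s_i<4$, so $\max\{s_1,s_2\}\ge4$. But then (12) and (14) give

$$6\le f_0+h_0\le7+\sum_{i=1}^2\frac12\log\frac{59}{(55+s_i)(1+s_i)}\le7+\frac12\log\Big(\frac15\cdot\frac{59}{55}\Big)<6,$$

because $59/275<1/4$. This is a contradiction. Finally, the region in question is a projection of a compact set, so taking its closure adds no points. ∎
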